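# A Short Proof that Uniform Random DAGs Have Small Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random task graphs are useful for comparing scheduling heuristics only if they are not too easy. Canon, El Sayah and Héam proved that, with probability tending to 1, a uniform labeled DAG on $n$ vertices has absolute mass less than $\log^4 n$. We give a short, self-contained proof of this theorem, which also improves the bound to $O(\log n)$. It consists of one comparison, between a layer and a chain of the same size, followed by a union bound. A separate short argument shows that minimizing the makespan of unit tasks on identical processors takes polynomial time on almost all labeled DAGs.

## 1 Introduction

Drawing instances uniformly is a natural way to avoid bias when evaluating an algorithm. It may, however, produce instances with a very restricted structure. This happens for Directed Acyclic Graphs (DAGs), which describe precedence constraints in scheduling. When the vertices of a uniform labeled DAG are grouped into layers by depth, many layers contain a single vertex.

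Canon, El Sayah and Héam [1] measure this effect by the *absolute mass*, the largest number of vertices in a run of layers none of which is a singleton. Their main theorem [1, Theorem 2] says that the absolute mass of a uniform labeled DAG on $n$ vertices reaches $\log^4 n$ with probability tending to 0.

This paper derives the theorem from one observation. If a layer of size $r\ge2$ is last or is followed by a singleton, then replacing it by $r$ singletons multiplies the number of DAGs by at least $1/q_r$, for explicit constants with $\sum_{r\ge 2}q_r<1$. Any run of non-singleton layers can be dissolved in this way from right to left, so a large run is exponentially unlikely. The proof uses no earlier result on random DAGs and no conditional probabilities.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the bound on the mass, whose complete proof is in Appendix A. Section 5 and Appendix B concern scheduling and are not needed for that proof.

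## 2 Related Work

### 2.1 Mass of Uniform DAGs

The only earlier proof we know is in [1, Appendix C]. It imports two estimates of Liskovets [4]: a tail bound on the number of sources, and a lower bound on the probability of a unique source. Applied layer after layer, the first controls the largest layer and the second controls the longest run of non-singleton layers. Each quantity is bounded by $\log^2 n$, and the two bounds are multiplied.

That proof also treats the graph left after deleting the first layers as uniform, which is not exactly the case (see Section 4). Our argument needs neither this step nor the two estimates, and it handles the sizes and the number of the layers in a single sum.

### 2.2 Counting by Layers

Counting DAGs by repeatedly removing their sources goes back to Robinson [7], and McKay [5] studied the resulting layers in a random DAG. The product formula (1) below is known. It appears, for instance, in Kuipers and Moffa [3, Equation (15)].

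The closest antecedent of our comparison is also in [3]. To run a Markov chain on shapes, the authors compute how the count changes when one layer is split in two [3, Equation (19)], and they remark that finer shapes tend to be more likely. We turn a comparison of this kind into a tail bound, in the spirit of the classical switching method. More recently, Gabryelski, Gołębiewski and Pépin [2] described the layer sizes as a Markov chain in a Boltzmann model, using generating functions.

### 2.3 Exact Scheduling

Dynamic programming over predecessor-closed sets of tasks is classical [8]. See [6] for its use with unit tasks on identical processors. Section 5 analyzes this standard algorithm on uniform DAGs.

## 3 Background

### 3.1 Layers, Blocks and Mass

Let $\mathcal D^n$ be the set of DAGs with vertex set $\{1,\dots,n\}$. A *uniform DAG* is a uniformly random element of $\mathcal D^n$.

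The *depth* of a vertex is the largest number of vertices on a directed path ending at it. The *layer* $X_i$ is the set of vertices of depth $i$, so $X_1$ is the set of sources. If $X_1,\dots,X_k$ are the non-empty layers, the *shape* of the DAG is $(|X_1|,\dots,|X_k|)$. A vertex alone in its layer is a *bottleneck*.

A *block* is the union of a maximal run of consecutive layers of size at least 2. The *absolute mass* $\mathrm{mass}^{\mathrm{abs}}(D)$ is the largest number of vertices in a block of $D$, or 0 if there is no block.

For finite sequences of positive integers, $|x|$ is the sum of the entries of $x$, the symbol $\oplus$ denotes concatenation, and $1^r$ is the sequence of $r$ ones.

### 3.2 Scheduling

In the problem $P|p_j=1,prec|C_{\max}$, the vertices of a DAG are tasks of duration 1, to be run on a given number of identical processors. A task may start once its predecessors have finished. The goal is to minimize the *makespan*, the time at which the last task finishes.

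An *ideal* is a set of vertices that contains all predecessors of its elements.

## 4 Analysis of Uniform DAGs

Table 1 sorts the 25 DAGs on three vertices by shape. Turning a layer into singletons increases the count each time. The smallest gain, from $(2,1)$ to $(1,1,1)$, is a factor $4/3$.

| Shape | $(1,1,1)$ | $(2,1)$ | $(1,2)$ | $(3)$ |
|---|---|---|---|---|
| Number of DAGs | 12 | 9 | 3 | 1 |

*Table 1: Shapes of the DAGs in $\mathcal D^3$.*

The table also shows why we compare whole shapes instead of revealing layers one at a time. Given that the source is unique, the other two vertices share a layer with probability $1/5$. In a uniform DAG on two vertices, this probability is $1/3$.

The same comparison for general $n$ gives the main result, proved in Appendix A.

**Theorem 1.** *Let $D$ be uniform in $\mathcal D^n$. For every $n\ge1$ and every $t>0$,*
$$\mathbb P\big(\mathrm{mass}^{\mathrm{abs}}(D)\ge t\big)\le 50\,n\,(1.02)^{-t}.$$
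*In particular, $\mathbb P(\mathrm{mass}^{\mathrm{abs}}(D)\ge 51\ln n)\to0$, and hence $\mathbb P(\mathrm{mass}^{\mathrm{abs}}(D)\ge\log^4 n)\to0$, as $n\to\infty$.*

## 5 Consequences for Scheduling

In [1], the bound on the mass yields sub-exponential generic time for problems that split into independent pieces at the bottlenecks. Theorem 1 gives the same conclusion, with pieces of size $O(\log n)$.

The problem $P|p_j=1,prec|C_{\max}$ needs more care, because a bottleneck need not be a descendant of every vertex of smaller depth. Take two processors, four sources $u_1,\dots,u_4$, and the edges $u_1\to v\to v'$. The optimal makespan is 3. Yet the five tasks up to the bottleneck $v$ already need three steps, so running $v'$ after them gives makespan 4.

We therefore treat this problem directly. The following estimate is proved in Appendix B.

**Proposition 2.** *The expected number of ideals of a uniform DAG in $\mathcal D^n$ is at most $4(n+1)$.*

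**Corollary 3.** *There is an exact algorithm for $P|p_j=1,prec|C_{\max}$ that, on all but a fraction at most $8/n$ of $\mathcal D^n$, runs in time $O(n^6)$ for every number of processors.*

*Proof.* Rounding all start times down preserves feasibility, so we may assume that they are integers. Draw an arc from an ideal $I$ to the ideal $I\cup S$ whenever $S$ is a non-empty set of tasks outside $I$, all their predecessors are in $I$, and $|S|$ is at most the number of processors. The optimal makespan is the distance from $\emptyset$ to the set of all tasks.

If there are $J$ ideals, there are at most $J^2$ arcs. Breadth-first search, generating the arcs as it goes, finds a shortest path in time $O(n^2J^2)$. By Proposition 2 and Markov's inequality, $\mathbb P(J>n^2)\le 8/n$. ∎

## 6 Conclusion

Comparing each layer with a chain proves the mass theorem of [1], with a logarithmic bound and an exponential tail valid for every $n$. The same counting formula shows that uniform DAGs have few ideals, so scheduling unit tasks on identical processors is generically polynomial.

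We have not optimized the constants. DAGs with a prescribed number of edges or a prescribed length, which [1] proposes as better benchmarks, are not covered by these arguments.

## Appendix A: Probabilistic Properties of Blocks

We first count the DAGs of a given shape $x=(x_1,\dots,x_k)$ with $|x|=n$. The layers can be chosen in $n!/\prod_i x_i!$ ways. A directed graph is a DAG with these layers exactly when the vertices of $X_1$ have no predecessor and the predecessors of each vertex of $X_{i+1}$ form a subset of $X_1\cup\dots\cup X_i$ that meets $X_i$. There are $2^{x_1+\dots+x_i}(1-2^{-x_i})$ such subsets. Since $\sum_{i<j}x_ix_j=\binom n2-\sum_i\binom{x_i}2$, the number of DAGs of shape $x$ is
$$n!\,2^{\binom n2}\,w(x),\qquad\text{where}\quad w(x)=\prod_{i=1}^k\frac{(1-2^{-x_i})^{x_{i+1}}}{x_i!\,2^{\binom{x_i}2}}\quad\text{and}\quad x_{k+1}=0.\tag{1}$$
For fixed $n$, the probability of a shape $x$ is thus proportional to $w(x)$.

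**Lemma 4.** *Let $r\ge2$, and let $a$ and $c$ be possibly empty sequences of positive integers. If $c$ is empty or begins with 1, then*
$$w(a\oplus(r)\oplus c)\le q_r\,w(a\oplus1^r\oplus c),\qquad\text{where}\quad q_r=\frac{2^r-1}{r!\,2^{\binom r2}}.$$

*Proof.* Put $e=0$ if $c$ is empty and $e=1$ otherwise. In (1), the entry $r$ contributes $(1-2^{-r})^e/\big(r!\,2^{\binom r2}\big)$, and the $r$ ones that replace it contribute $2^{-(r-1)-e}$. The ratio of these contributions is
$$\frac{2^{r-1}\,(2-2^{1-r})^e}{r!\,2^{\binom r2}}\le q_r .$$
The only other factor affected is that of the last entry of $a$, if there is one. Its exponent falls from $r$ to 1, so it increases. ∎

*Proof of Theorem 1.* Fix $s\in\{0,\dots,n-1\}$ and a non-empty sequence $b=(b_1,\dots,b_\ell)$ with all entries at least 2. Let $E_{s,b}$ be the event that $D$ has a block with layer sizes $b$ and with exactly $s$ vertices in earlier layers. On this event, the shape is $a\oplus b\oplus c$, where $|a|=s$ and $c$ is empty or begins with 1.

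Apply Lemma 4 to $b_\ell,b_{\ell-1},\dots,b_1$, in this order. Each application puts a 1 right after the next entry to be treated, so the hypothesis holds throughout. This gives
$$w(a\oplus b\oplus c)\le q_{b_1}\cdots q_{b_\ell}\;w(a\oplus1^{|b|}\oplus c).$$
Since $s$ and $b$ are fixed, different pairs $(a,c)$ give different shapes $a\oplus1^{|b|}\oplus c$. The probabilities of these shapes add up to at most 1, so
$$\mathbb P(E_{s,b})\le q_{b_1}\cdots q_{b_\ell}.$$

Let $z=1.02$ and $Q=\sum_{r\ge2}q_rz^r$. Take a union bound over $s$ and over all $b$ with $|b|\ge t$. As $z^{|b|-t}\ge1$ for such $b$,
$$\mathbb P\big(\mathrm{mass}^{\mathrm{abs}}(D)\ge t\big)\le n\,z^{-t}\sum_{\ell\ge1}\ \sum_{b_1,\dots,b_\ell\ge2}\ \prod_{i=1}^\ell q_{b_i}z^{b_i}=n\,z^{-t}\sum_{\ell\ge1}Q^\ell .$$
Now $q_2=\frac34$ and, for $r\ge2$,
$$\frac{q_{r+1}}{q_r}=\frac{2^{r+1}-1}{2^r-1}\cdot\frac1{(r+1)2^r}\le\frac73\cdot\frac1{12}<\frac15 .$$
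Hence $Q\le\frac{3z^2/4}{1-z/5}=\frac{7803}{7960}$ and $\sum_{\ell\ge1}Q^\ell\le\frac{7803}{157}<50$, which proves the inequality. The limits follow because $51\ln(1.02)>1$. ∎

## Appendix B: Probabilistic Properties of Ideals

This appendix serves only Section 5. With an unspecified constant, inequality (4) below also follows from the asymptotic enumeration of DAGs [7, 9]. We derive it from (1).

*Proof of Proposition 2.* Let
$$W_n=\sum_{|x|=n}w(x)=\frac{|\mathcal D^n|}{n!\,2^{\binom n2}},$$
so that $W_0=W_1=1$. A DAG with a marked ideal $I$ of size $j$ is specified by the set $I$, a DAG on $I$, a DAG on its complement, and an arbitrary set of edges from $I$ to its complement. The expected number of ideals of size $j$ is therefore
$$\binom nj\frac{|\mathcal D^j|\,|\mathcal D^{n-j}|\,2^{j(n-j)}}{|\mathcal D^n|}=\frac{W_jW_{n-j}}{W_n}.\tag{2}$$
Ideals of size 1 correspond to sources. Thus the number $\sigma_m$ of sources of a uniform DAG on $m\ge1$ vertices has mean $W_{m-1}/W_m$.

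By (1), we have $w(x\oplus y)\ge w(x)\,w(y)\,2^{-y_1}$ whenever $y$ is non-empty. Summing over $|x|=j\ge0$ and $|y|=m\ge1$, and then using Jensen's inequality, we get
$$W_{j+m}\ge W_jW_m\,\mathbb E\big(2^{-\sigma_m}\big)\ge W_jW_m\,2^{-W_{m-1}/W_m}.\tag{3}$$
The case $m=1$ gives $W_{j+1}\ge W_j/2$ for all $j\ge0$. Hence $W_{m-1}/W_m\le2$ for all $m\ge1$, and (3) yields
$$W_{j+m}\ge W_jW_m/4.\tag{4}$$
This also holds trivially for $m=0$. Each of the $n+1$ expectations in (2) is therefore at most 4. ∎
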